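# A RANK ONE UPDATE WITH AN IMAGINARY SHIFT FOR ARBITRARY DIRECTIONS AND ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the recovery of a possibly indefinite Hessian from gradient differences that are taken along arbitrary directions and contain errors of size $\epsilon$ per unit step. We subtract an imaginary number from the denominator of the symmetric rank one (SR1) update. In exact arithmetic the resulting update is always defined. With a suitable shift, any $m$ consecutive steps that span the space bring its real part within $5m\epsilon/(2\sigma^2)$ of the Hessian, whatever happened on earlier steps. Here $\sigma$ is the smallest singular value of the normalized steps. For $n$ orthonormal steps, a suitable shift gives a worst case error within a factor $1+\sqrt2$ of the best possible for any procedure. The known bound for SR1 assumes a test on the denominators and is exponential in $m$.

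For $n\ge3$ we also show that every deterministic real rescaling of the SR1 correction, including skipping, can be forced to err by $\epsilon^{2/n}/35$ on a Hessian of norm at most 1, when $\epsilon\le1$. Finally, no real memoryless formula that leaves the matrix unchanged when the secant equation already holds has an error bound uniform over Hessians and starting matrices.

## Introduction

We consider an estimation problem that is part of every quasi-Newton method. We are given steps $s_1,\dots,s_m$ in $R^n$, over which we have no control, and changes in gradient $y_j$ such that

$$\|y_j-Qs_j\|\le\epsilon\|s_j\|,\qquad 1\le j\le m. \tag{1}$$

We want to approximate the real symmetric matrix $Q$, using each pair once and then discarding it. The tolerance $\epsilon$ covers both errors in the gradient and variation of the Hessian.

Brayton and Cullum [1], in designing an algorithm for box constrained problems, asked three things of an update. It should accept whatever directions the constraints produce, it should represent indefinite Hessians, and it should tolerate errors. They chose the SR1 update

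$$G^*=G+\frac{rr^T}{s^Tr},\qquad r=y-Gs. \tag{2}$$

With exact data, (2) recovers any $Q$ from any $n$ independent steps, provided no denominator vanishes, see Fiacco and McCormick [2]. Tolerance of errors was inferred in [1] from this flexibility and supported by numerical tests.

We ask whether any update formula provably has all three properties. For two broad classes of real formulas the answer is no. It becomes yes if the matrix is allowed to be complex. The formula is

$$G^*=G+\frac{rr^T}{s^Tr-i\tau\, s^Ts},\qquad r=y-Gs,\quad \tau>0. \tag{3}$$

Here and below, $s$ and $y$ are real, $i=\sqrt{-1}$, the superscript $T$ is transposition without conjugation, and $*$ marks an updated quantity. Dividing $s$ and $y$ by $\|s\|$ does not change (1)–(3), so **all steps are normalized to length 1**. We write $G=A+iB$ with $A$ and $B$ real symmetric, and call $G$ *admissible* if $B\ge0$, that is, if $B$ is positive semidefinite. The matrices with columns $s_j$ and $y_j$ are $S$ and $Y$, and $\sigma$ is the smallest nonzero singular value of $S$. The $e_j$ are the coordinate vectors. Norms are Euclidean or spectral unless marked otherwise, and arithmetic is exact.

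The best bound that we know for (2) under perturbed data is due to Conn, Gould and Toint [3], and was extended by Arguillère [4]. It assumes that every update satisfies $|s^Tr|\ge\beta\|r\|$ for a fixed $\beta>0$, and it multiplies $\epsilon$ by a factor of order $(1+2/\beta)^m$. Our bound for (3) needs no such assumption, and its factor is linear in $m$. In exchange, it is quadratic rather than linear in $1/\sigma$, and if the steps span only a subspace it controls only the projected Hessian.

Ye, Lin, Zhang and Chang [5] stabilize SR1 on strongly convex functions by keeping $G$ above the Hessian. Xie, Byrd and Nocedal [6], Irwin and Haber [7], and Berglund, Zhang and Johansson [8] treat errors with positive definite updates. The last two relax the secant equation, as (3) does. Multisecant methods, see Schnabel [9] and Scieur et al. [10], store the pairs and fit them together. Carrying a measure of uncertainty along with the approximation, which is the role of $B$ here, occurs in Hennig and Kiefel [11].

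Two ideas come from other subjects. Complex symmetric matrices with definite imaginary part form the half space of Siegel [12], and Serbin [13] and Higham [14] showed that elimination needs no pivoting when the real part is also definite. The disc in Theorem 2 is analogous to the circles of Weyl [15]. We have not seen these ideas applied to secant updates.

In Section 2 we give an example in which SR1 passes the usual tests and still amplifies one error exponentially. In Section 3 the new procedure is outlined. In Section 4 we prove that it cannot break down, and that it retains the curvatures measured on earlier steps.

In Section 5 we derive the error bounds. Section 6 treats jumps in the Hessian and shows when $B$ is a guaranteed error bar. Section 7 contains the negative results for real updates.

## 2. Growth of Errors in the SR1 Update

It is natural to blame the failures of (2) on small denominators. In the following example every denominator equals 1.

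**Example 1.** Let $n\ge3$, $u_1=e_1$, $u_n=e_n$, and $u_k=e_k+2e_{k+1}$ for $1<k<n$. Let

$$Q=I+\sum_k u_ku_k^T,\qquad G_0=I,\qquad s_k=e_k.$$

The eigenvalues of $Q$ lie in $[1,10]$. Let all the data be exact, except that $y_2=Qe_2+\epsilon e_1$.

Then $r_1=u_1$ and $r_2=u_2+\epsilon e_1$. By induction, for $k\ge3$,

$$r_k=u_k+2u_{k-1}-2r_{k-1}=u_k+(-2)^{k-2}\epsilon e_1 .$$

Hence $s_k^Tr_k=1$ for all $k$, and

$$(G_n-Q)_{11}=\epsilon^2(4^{n-1}-1)/3 .$$

Take $\epsilon=2^{2-n}$. Then $1\le\|r_k\|\le\sqrt6$ and $I\le G_k\le19I$. The assumption of [3] holds with $\beta=1/\sqrt6$, and the dependence and singularity tests of [1] are passed with any tolerance below $1/20$. Nevertheless $\|G_n-Q\|\ge1$.

For $n=55$, one error of size $2^{-53}$ thus produces an error of at least 1. Theorem 3 will show that (3), on the same data and with $\tau=\sqrt{2n}\,\epsilon$, gives $\|A_n-Q\|<2\cdot10^{-15}$.

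## 3. Outline of Procedure

**A. Starting Matrix.** Any admissible $G_0$ may be used, in particular any real symmetric one. If a bound $\|Q\|\le M$ is known, the choice $G_0=iMI$ has the additional properties given in Theorems 1(b) and 6.

**B. Updating.** Formula (3) is applied on every step, with no tests, restarts or extra gradient evaluations. It requires $O(n^2)$ operations and the storage of one complex symmetric matrix.

**C. Quadratic Model.** The real part $A$ is the Hessian approximation. The function is never evaluated at a complex point.

**D. Error Control.** Suppose that the gradient errors are at most $\eta$, that a minimal step length $\delta$ is enforced as in [1], and that the Hessian has Lipschitz constant $L$. For steps within distance $D$ of a point $x$, (1) holds with $Q=\nabla^2f(x)$ and $\epsilon=LD+2\eta/\delta$. A general purpose shift is then $\tau=2m\epsilon$. For exact gradients, Theorem 4 gives a rule that does not require $L$.

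**Example 2.** Let $n=2$, $G_0=0$ and $Q=e_1e_2^T+e_2e_1^T$, with exact data along $e_1$ and $e_2$. At $G_0$, formula (2) is undefined for both steps. Formula (3) gives

$$G_1=\frac{i}{\tau}e_2e_2^T,\qquad G_2=\frac{Q+i\tau I}{1+\tau^2}.$$

## 4. The Shifted Rank One Update

All of our estimates come from following a test vector backwards through the updates. Lemma 1 describes one such move. Note that for a complex vector $v$, the real and imaginary parts of $\bar v^TGv$ are $\bar v^TAv$ and $\bar v^TBv$.

**Lemma 1.** Let $G$ be admissible and $d=s^Tr-i\tau$. Then $|d|\ge\tau$. Given any complex vector $v^*$, set $\alpha=r^Tv^*/d$ and $v=v^*-\alpha s$. Then

$$G^*v^*=Gv+\alpha y, \tag{4}$$

$$(G^*s-y)^Tv^*=(Gs-y)^Tv=i\tau\alpha, \tag{5}$$

$$\overline{v^*}^{\,T}G^*v^*=\bar v^TGv+i\tau|\alpha|^2+2\,\mathrm{Re}\big[\bar\alpha\,y^T(v^*-\alpha s/2)\big]. \tag{6}$$

**Proof of Lemma 1.** The imaginary part of $d$ is $-s^TBs-\tau\le-\tau$. Next,

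$$G^*v^*=Gv^*+\alpha r=Gv+\alpha y,$$

which is (4). Multiplying (4) by $s^T$ and subtracting $y^Tv^*=y^Tv+\alpha y^Ts$ gives the first equality in (5). The second follows from $r^Tv=\alpha d-\alpha s^Tr=-i\tau\alpha$.

By (4), the left side of (6) is

$$(\bar v+\bar\alpha s)^T(Gv+\alpha y)=\bar v^TGv+\alpha y^T\bar v+\bar\alpha s^TGv+|\alpha|^2s^Ty .$$

Substitute $s^TGv=y^Tv+i\tau\alpha$ from (5), and use $v+\alpha s/2=v^*-\alpha s/2$. Q.E.D.

**Theorem 1.** Let $G$ be admissible and let $y$ be any real vector.

(a) Update (3) is defined and $G^*$ is admissible.

(b) If $B>0$, then $B^*>0$. In this case every principal submatrix of $G^*$ is nonsingular, and the inverse $H=G^{-1}$ is updated by

$$H^*=H-\frac{(Hy-s)(Hy-s)^T}{y^T(Hy-s)-i\tau},$$

whose denominator is also nonzero.

**Proof of Theorem 1.** The update is defined by Lemma 1. The imaginary part of (6) is

$$\overline{v^*}^{\,T}B^*v^*=\bar v^TBv+\tau|\alpha|^2, \tag{7}$$

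which proves (a). If $B>0$, the right side vanishes only when $v=0$ and $\alpha=0$, and then $v^*=0$. Hence $B^*>0$.

A complex symmetric matrix with positive definite imaginary part has no null vector, and its principal submatrices are of the same kind. Finally,

$$y^T(Hy-s)-i\tau=d+r^THr=d\,\frac{\det G^*}{\det G}\ne0,$$

and the Sherman–Morrison formula gives $H^*$. Q.E.D.

Thus when $B_0>0$, the complex matrix $G$ is nonsingular on every face of the box at every iteration.

Now consider any $m$ consecutive updates, numbered $1,\dots,m$, with shifts $\tau_1,\dots,\tau_m$. The matrix $G_0$ is whatever the earlier updates left behind. Let $\Omega$ be the strictly lower triangular matrix with entries

$$\Omega_{lj}=s_j^Ty_l-y_j^Ts_l,\qquad j<l.$$

These numbers vanish if the pairs are fitted exactly by one symmetric matrix, compare [9]. For $c$ in $R^m$ define

$$\rho(c)=\sum_{l=1}^m\Big(\tau_lc_l^2+\frac{(\Omega c)_l^2}{\tau_l}\Big). \tag{8}$$

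The next theorem replaces the hereditary property of SR1. It assumes nothing about the steps or the data, and its bound does not involve $G_0$.

**Theorem 2.** Let $G_0$ be admissible, let $c$ be real, and let $v=Sc$. Then $z=v^T(G_mS-Y)c$ lies in the disc

$$|z-i\rho(c)/2|\le\rho(c)/2. \tag{9}$$

**Proof of Theorem 2.** Put $v_m=v$. For $l=m,\dots,1$, apply Lemma 1 to update $l$ with $v^*=v_l$. This defines $\alpha_l$ and $v_{l-1}=v_l-\alpha_ls_l$. Since $v$ and $Yc$ are real and $B_0\ge0$, summing (7) gives

$$\mathrm{Im}\,z=v^TB_mv\ge\sum_l\tau_l|\alpha_l|^2. \tag{10}$$

Let $\phi_j(l)=s_j^TG_lv_l-y_j^Tv_l$. By (5), $\phi_j(j)=i\tau_j\alpha_j$. By (4), for $l>j$,

$$\phi_j(l)-\phi_j(l-1)=\alpha_l(s_j^Ty_l-y_j^Ts_l)=\alpha_l\Omega_{lj}.$$

Therefore

$$z=\sum_jc_j\phi_j(m)=\sum_l\alpha_l\big(i\tau_lc_l+(\Omega c)_l\big).$$

The Cauchy–Schwarz inequality and (10) yield $|z|^2\le\rho(c)\,\mathrm{Im}\,z$, which is (9). Q.E.D.

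Taking $c=e_j$, we get

$$|s_j^TG_ms_j-s_j^Ty_j|\le\tau_j+\sum_{l>j}\Omega_{lj}^2/\tau_l .$$

Thus each later step adds a term to the error bound for an old curvature. In Example 1 each later step multiplied the error.

## 5. Accuracy of the Hessian Approximation

We will use (9) in the following form. If $v=Sc$ and $Yc=Qv+w$, then its real and imaginary parts give

$$|v^T(A_m-Q)v|\le\|v\|\,\|w\|+\rho(c)/2,\qquad v^TB_mv\le\rho(c). \tag{11}$$

Let $P$ be the orthogonal projection onto the span of the $m$ steps. If they span $R^n$, then $P=I$. If they span the directions of a face of the box, then $PQP$ is the Hessian in the free variables.

**Theorem 3.** Let $G_0$ be admissible, let (1) hold for some real symmetric $Q$, and let all the shifts equal $\tau$. Put $R=\tau+2m\|S\|^2\epsilon^2/\tau$.

(a) We have

$$\|P(A_m-Q)P\|\le\frac{\sqrt m\,\epsilon}{\sigma}+\frac{R}{2\sigma^2},\qquad \|PB_mP\|\le\frac R{\sigma^2}.$$

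(b) If $\tau=2m\epsilon$, then $R\le3m\epsilon$ and $\|P(A_m-Q)P\|\le5m\epsilon/(2\sigma^2)$.

(c) If $m=n$, the steps are orthonormal, and $\tau=\sqrt{2n}\,\epsilon$, then

$$\|A_n-Q\|\le(1+\sqrt2)\sqrt n\,\epsilon .$$

For these steps no procedure, even one that stores all the data, can guarantee an error less than $\sqrt n\,\epsilon$.

**Proof of Theorem 3.** Let $W=Y-QS$. Its Frobenius norm satisfies $\|W\|_F\le\sqrt m\,\epsilon$. Since $Q$ is symmetric, $\Omega$ is the strictly lower triangular part of the skew matrix $W^TS-S^TW$. Hence

$$\|\Omega\|_F^2=\tfrac12\|W^TS-S^TW\|_F^2\le2m\|S\|^2\epsilon^2,\qquad\text{so}\qquad\rho(c)\le R\|c\|^2. \tag{12}$$

Every unit vector $v$ in the span of the steps equals $Sc$ for some $c$ with $\|c\|\le1/\sigma$. Apply (11) with $w=Wc$. The norm of a real symmetric matrix is the largest modulus of its quadratic form on unit vectors, so (a) follows.

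For (b), use $\sigma\le\|S\|\le\sqrt m$. For the upper bound in (c), use $\sigma=\|S\|=1$.

For the lower bound, let $u=s_1+\dots+s_n$. The data $Y=0$ satisfy (1) for both matrices $Q=\pm\epsilon uu^T/\sqrt n$. These matrices are at distance $2\sqrt n\,\epsilon$ from each other. Q.E.D.

Theorem 3(a) holds for every run of consecutive steps at once, and $Q$ may differ from run to run. Arbitrarily bad data before a run have no effect on the bound. The shift need not be chosen accurately, since changing it by a factor $K$ or $1/K$, $K\ge1$, increases $R$ by at most a factor $K$.

Next we obtain the analogue of the convergence theorem of [3], without its assumption on the denominators.

**Theorem 4.** Let the Hessian of $f$ have Lipschitz constant $L$ on a box, and let $x_0,x_1,\dots$ be any points of the box with $x_k\ne x_{k-1}$. Let the gradients be exact and $G_0$ admissible. Fix $m$ and $\theta>0$. Use $\tau_k=\theta\ell_k$, where $\ell_k$ is the sum of $\|x_j-x_{j-1}\|$ over $\max(0,k-m)<j\le k$.

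For $k\ge m$, let $P$ and $\sigma$ refer to steps $k-m+1,\dots,k$, and let $\ell$ be the largest $\ell_j$ on these steps. Put $\Theta=\theta+m^2L^2/(2\theta)$. Then

$$\|P(A_k-\nabla^2f(x_k))P\|\le\Big(\frac{\sqrt m\,L}{\sigma}+\frac{\Theta}{2\sigma^2}\Big)\ell,\qquad\|PB_kP\|\le\frac{\Theta\,\ell}{\sigma^2}.$$

In particular, suppose that the $x_k$ converge and that, for all large $k$, the last $m$ steps span $R^n$ with $\sigma$ bounded away from zero. Then $G_k$ converges to the Hessian at the limit.

**Proof of Theorem 4.** We have $y_j=Q_js_j$, where $Q_j$ is the mean of the Hessian along step $j$. If $j<l$ are among the last $m$ steps, then steps $j,\dots,l$ are all counted in $\ell_l$. Therefore

$$|\Omega_{lj}|=|s_j^T(Q_l-Q_j)s_l|\le L\ell_l .$$

There are fewer than $m^2/2$ such pairs, so applying the Cauchy–Schwarz inequality to each row of $\Omega$ gives

$$\rho(c)\le\Big(\theta\ell+\sum_{j<l}\frac{\Omega_{lj}^2}{\theta\ell_l}\Big)\|c\|^2\le\Theta\,\ell\,\|c\|^2.$$

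With $Q=\nabla^2f(x_k)$, each column of $Y-QS$ has norm at most $L\ell$. Now apply (11) as in Theorem 3. If the iterates converge, then $\ell\to0$. Q.E.D.

## 6. Jumps in the Hessian and Error Bars

In [1], constraints other than bounds are handled by penalty functions. The Hessian of a quadratic penalty function jumps by a large matrix of rank one when a constraint boundary is crossed. A procedure that discarded its old data would then need $n$ new steps. Theorem 5 shows that (3) needs only as many suitable steps as the rank of the jump, without being told that a jump has occurred.

**Theorem 5.** Let $Q'$ and $Q=Q'+V\Lambda V^T$ be real symmetric, where $V$ has $k$ orthonormal columns. Let $m=n+k$, $\tau=2m\epsilon$, and let $G_0$ be admissible. Write $S=(S_1,S_2)$. Suppose that the $n$ steps in $S_1$ are orthonormal and satisfy (1) for $Q'$, and that the $k$ steps in $S_2$ satisfy (1) for $Q$. If $V^TS_2$ has smallest singular value $\mu>0$, then for every $\Lambda$,

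$$\|A_m-Q\|\le17\,km\epsilon/\mu^2 .$$

**Proof of Theorem 5.** Given a real unit vector $v$, define $c=(c',c'')$ by

$$c''=(V^TS_2)^{-1}V^Tv,\qquad c'=S_1^T(v-S_2c'').$$

Then $Sc=v$ and $V^TS_1c'=0$, so that $(Q-Q')S_1c'=0$. Since $\mu\le1$,

$$\|c\|\le1+(\sqrt k+1)/\mu\le3\sqrt k/\mu .$$

Let $W=Y-(Q'S_1,\,QS_2)$. Its columns have norm at most $\epsilon$, and $Yc=Qv+Wc$. Below the diagonal, $\Omega$ agrees with $W^TS-S^TW$, except for an extra term $s_l^T(Q-Q')s_j$ when $j\le n<l$. These terms contribute $s_l^T(Q-Q')S_1c'=0$ to $(\Omega c)_l$.

Hence the bound on $\rho(c)$ in (12) holds for this $c$, with $R\le3m\epsilon$. By (11),

$$|v^T(A_m-Q)v|\le\frac{3\sqrt{km}\,\epsilon}{\mu}+\frac{27km\epsilon}{2\mu^2}\le\frac{17km\epsilon}{\mu^2}.$$

Q.E.D.

Brayton and Cullum also point out that SR1 can report negative curvature where there is none. Theorem 6 gives a way of recognizing true negative curvature. It covers all directions, explored or not, and needs no independence of the steps.

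**Theorem 6.** Let (1) hold, let all the shifts equal $\tau\ge2m\epsilon$, and suppose that $A_0-B_0\le Q\le A_0+B_0$. Then

$$A_m-B_m-\epsilon I\le Q\le A_m+B_m+\epsilon I .$$

**Proof of Theorem 6.** The hypothesis implies $B_0\ge0$. Replacing $G$ by $G-Q$ and $y$ by $y-Qs$ does not change the correction in (3). We may therefore assume that $Q=0$ and $\|y_l\|\le\epsilon$.

Let $v=v_m$ be a real unit vector. Define $\alpha_l$ and $v_l$ as in the proof of Theorem 2, and put $t=\sum|\alpha_l|$. Then

$$\|v_l-\alpha_ls_l/2\|\le1+\sum_{j>l}|\alpha_j|+|\alpha_l|/2 .$$

Summing the real part of (6) gives

$$|v^TA_mv|\le|\bar v_0^TA_0v_0|+\epsilon(2t+t^2).$$

The first term on the right is at most $\bar v_0^TB_0v_0$. The second is at most $\epsilon+2\epsilon t^2\le\epsilon+\tau\sum|\alpha_l|^2$. By (7), these two bounds add up to $v^TB_mv+\epsilon$. Q.E.D.

Thus, under these hypotheses, the real matrix $A_m+B_m+\epsilon I$ is positive definite whenever $Q$ is, and each of its directions of negative curvature is one for $Q$. Theorem 3 bounds its distance from $Q$ on the span of the steps.

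## 7. Limitations of Real Updates

The usual safeguards for (2) skip the correction, damp it, or move its denominator away from zero. Each replaces $1/s^Tr$ by another real number. Theorem 7 shows that no deterministic rule of this kind has an error of order $\epsilon$, even if it knows $\epsilon$ and remembers all the data. Theorem 8 allows corrections of any form and rank, but no memory other than the matrix.

**Theorem 7.** Let $n\ge3$, $0<\epsilon\le1$, $G_0=0$ and $s_k=e_k$. Let

$$G_k=G_{k-1}+\gamma_kr_kr_k^T,\qquad r_k=y_k-G_{k-1}e_k,$$

where $\gamma_k$ is any real function of $n$, $\epsilon$ and $y_1,\dots,y_k$. Then there is a symmetric tridiagonal $Q$ with $\|Q\|\le1$ such that the data $y_2=Qe_2+\epsilon e_1$ and $y_k=Qe_k$, $k\ne2$, give

$$\|G_n-Q\|\ge\epsilon^{2/n}/35 .$$

**Proof of Theorem 7.** Put $t=\epsilon^{1/n}$, $a=t^2/11$ and $b=2t/11$. Let the first row and column of $Q$ be zero, so that $G_1=0$.

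The entries $Q_{kk}$ and $Q_{k+1,k}$ do not occur in $y_1,\dots,y_{k-1}$, so we may choose them after $G_{k-1}$ is known. By induction, $r_k$ vanishes beyond component $k+1$, and $G_k$ vanishes outside its leading block of order $k+1$. In particular,

$$G_ke_{k+1}=\gamma_kQ_{k+1,k}\,r_k. \tag{13}$$

For $k=2,\dots,n-1$ in turn, choose

$$Q_{kk}=(G_{k-1})_{kk}+a,\qquad Q_{k+1,k}=b .$$

Components $k$ and $k+1$ of $r_k$ are then $a$ and $b$. Let $\mu_k=1-\gamma_ka$, and stop as soon as $|\mu_k|>1/2$.

If we do not stop at $k$, then $1/(2a)\le\gamma_k\le3/(2a)$, and (13) gives $0\le(G_k)_{k+1,k+1}\le6/11$. In both cases below, therefore, the diagonal entries of $Q$ lie in $[0,7/11]$ and the others in $[0,2/11]$. Hence $\|Q\|\le1$.

First suppose that we stop at $k$. Write $\gamma=\gamma_k$ and $\mu=\mu_k$, and set all the remaining entries of $Q$ to zero. The block of $E=Q-G_k$ in rows and columns $k,k+1$ is

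$$\begin{pmatrix}a\mu&b\mu\\ b\mu&-\gamma b^2\end{pmatrix}.$$

For $z=\gamma b\,e_k+\mu e_{k+1}$ we get $(Ez)_k=b\mu$ and $(Ez)_{k+1}=0$. Since $r_{k+1}=Ee_{k+1}$, we have $r_{k+1}^Tz=0$. Moreover, $r_{k+1}$ vanishes beyond component $k+1$, so all later residuals are zero. Thus $(Q-G_n)z=Ez$.

Now $|\gamma|a=|1-\mu|\le3|\mu|$ and $a\le b$, so $\|z\|\le\sqrt{10}\,|\mu|b/a$. Therefore

$$\|G_n-Q\|\ge a/\sqrt{10}\ge t^2/35 .$$

In the second case we never stop. Let $\xi_k$ be the first component of $r_k$. Then $\xi_2=\epsilon$, and (13) gives $\xi_{k+1}=-\gamma_kb\,\xi_k$. Since $\gamma_kb\ge b/(2a)=1/t$,

$$|\xi_n|\ge\epsilon\,t^{2-n}=t^2 .$$

Choose $Q_{nn}=(G_{n-1})_{nn}$. The last component of $r_n$ is then zero, so the last update does not change the last column. Hence $(Q-G_n)_{1n}=\xi_n$. Q.E.D.

On the same data, Theorem 3(c) gives (3) an error of at most $(1+\sqrt2)\sqrt n\,\epsilon$.

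**Theorem 8.** Let $n\ge3$. Let $G^*=U(G,s,y)$ be any formula, continuous or not, that assigns a real symmetric matrix to each real symmetric $G$, unit vector $s$ and real vector $y$. Suppose that $U(G,s,Gs)=G$. Then for every $C>0$ there are real symmetric $G_0$ and $Q$, and $n$ independent steps with $\sigma\ge1/2$, for which exact data give $\|G_n-Q\|>C$.

**Proof of Theorem 8.** Suppose that the error is always at most $C$. Each set of steps used below consists of $n-1$ orthonormal vectors and one unit vector whose projection on their span has length at most $1/\sqrt2$. For such a set, $\sigma^2\ge1-1/\sqrt2>1/4$.

We first show that $U$ is often close to SR1. Suppose that $r=y-Gs\ne0$ and $|s^Tr|\ge\|r\|/\sqrt2$. Take $G_0=G$ and $Q=G+rr^T/s^Tr$. Step along an orthonormal basis of the orthogonal complement of $r$, and then along $s$. The first $n-1$ updates leave $G$ unchanged, and $Qs=y$. Hence

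$$\|U(G,s,y)-G-rr^T/s^Tr\|\le C. \tag{14}$$

Now fix $K>2C$, and let $G=U(0,e_2,Ke_3)$ and $\Pi=I-e_3e_3^T$. For $\zeta=\pm1$ put

$$p=e_2+\zeta e_1,\qquad u=Kp-\Pi Ge_3 .$$

The two vectors $u$ differ by $2Ke_1$, so we can choose $\zeta$ with $\|u\|\ge K$. Take $G_0=0$ and

$$Q=K(pe_3^T+e_3p^T)+\lambda e_3e_3^T,\qquad\lambda=G_{33}\pm\|u\|.$$

Use the steps $e_4,\dots,e_n$, $(e_1-\zeta e_2)/\sqrt2$, $e_2$, $e_3$, in this order.

The first $n-2$ steps are null vectors of $Q$, so the matrix remains zero. Since $Qe_2=Ke_3$, the next update produces $G$, for either value of $\lambda$. On the last step $r=u\pm\|u\|e_3$, so (14) applies. Combining it with $\|G_n-Q\|\le C$ and $\Pi Q\Pi=0$, we get

$$\Big\|\,\Pi G\Pi\pm\frac{uu^T}{\|u\|}\Big\|\le2C$$

for both signs. Subtracting gives $\|u\|\le2C<K$, a contradiction. Q.E.D.

Theorem 8, unlike Theorem 7, places no bound on $Q$ or $G_0$. Update (3) also has no memory other than its matrix, and it also leaves $G$ unchanged when $Gs=y$. Yet in the setting of Theorem 8 it gives $\|A_n-Q\|\le2\tau$ for all $Q$ and $G_0$, by Theorem 3(a). The only hypothesis that it violates is that the matrix be real.

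## 8. Summary

One rank one formula can accept arbitrary directions, represent indefinite Hessians and tolerate errors, if its denominator is given an imaginary shift. The update is always defined, its error bound does not depend on earlier history, and on $n$ orthonormal steps it is optimal to within a factor $1+\sqrt2$. In dimension three or more, neither class of real updates in Section 7 has a comparable guarantee.

These results concern the Hessian approximation. We have not proved convergence of a complete minimization algorithm, analyzed rounding errors in the update itself, or run numerical tests. We also do not know whether a formula of this kind can replace $1/\sigma^2$ by $1/\sigma$ in Theorem 3.

## References

[1] Brayton, R.K. and Cullum, J. (1977), An Algorithm for Minimizing a Differentiable Function Subject to Box Constraints and Errors, IBM Research Report RC 6429, Yorktown Heights, New York.

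[2] Fiacco, A.V. and McCormick, G.P. (1968), Nonlinear Programming: Sequential Unconstrained Minimization Techniques, Wiley, New York.

[3] Conn, A.R., Gould, N.I.M. and Toint, Ph.L. (1991), Convergence of Quasi-Newton Matrices Generated by the Symmetric Rank One Update, Math. Prog. 50, 177-195.

[4] Arguillère, S. (2013), Approximation of Sequences of Symmetric Matrices with the Symmetric Rank-One Algorithm and Applications, arXiv:1306.6255.

[5] Ye, H., Lin, D., Zhang, Z. and Chang, X. (2021), Explicit Superlinear Convergence Rates of the SR1 Algorithm, arXiv:2105.07162.

[6] Xie, Y., Byrd, R. and Nocedal, J. (2019), Analysis of the BFGS Method with Errors, arXiv:1901.09063.

[7] Irwin, B. and Haber, E. (2020), Secant Penalized BFGS: A Noise Robust Quasi-Newton Method via Penalizing the Secant Condition, arXiv:2010.01275.

[8] Berglund, E., Zhang, J. and Johansson, M. (2024), Soft Quasi-Newton: Guaranteed Positive Definiteness by Relaxing the Secant Constraint, arXiv:2403.02448.

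[9] Schnabel, R.B. (1983), Quasi-Newton Methods Using Multiple Secant Equations, Report CU-CS-247-83, University of Colorado, Boulder.

[10] Scieur, D., Liu, L., Pumir, T. and Boumal, N. (2020), Generalization of Quasi-Newton Methods: Application to Robust Symmetric Multisecant Updates, arXiv:2011.03358.

[11] Hennig, P. and Kiefel, M. (2012), Quasi-Newton Methods: A New Direction, arXiv:1206.4602.

[12] Siegel, C.L. (1943), Symplectic Geometry, Amer. J. Math. 65, 1-86.

[13] Serbin, S.M. (1980), On Factoring a Class of Complex Symmetric Matrices Without Pivoting, Math. Comp. 35, 1231-1234.

[14] Higham, N.J. (1998), Factorizing Complex Symmetric Matrices with Positive Definite Real and Imaginary Parts, Math. Comp. 67, 1591-1599.

[15] Weyl, H. (1910), Über gewöhnliche Differentialgleichungen mit Singularitäten und die zugehörigen Entwicklungen willkürlicher Funktionen, Math. Ann. 68, 220-269.
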